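# Contextual Bandits with Anytime Knapsacks: A Cube-Root Law with a Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with anytime knapsacks (BwAK), the average cost must stay below a target in every round. For finitely many arms and one resource, Elumar, Tekin and Yağan showed that a logarithmic budget reserve yields $O(\log T)$ regret without knowledge of the horizon $T$, the same order as under a total budget. We show that this fails once the arms depend on a continuously distributed context, and we determine what replaces it. On regular instances with any number of resources, a policy that knows the instance and the horizon has $O(\log^2T)$ regret. Without the horizon, the best regret curve is $(\mathcal E+o(1))(3T)^{1/3}$. The constant $\mathcal E$ is a nonlinear principal eigenvalue, given by the first zero of the Airy function when one resource binds. The lower bound holds even for policies that know the instance. We match it with BPAK (Barrier Pricing for Anytime Knapsacks), which learns linear rewards and costs from bandit feedback and never violates the constraint. For irregular instances with binding resources and nondegenerate noise, we characterize the horizon-free regret up to logarithmic factors through the sublevel sets of the dual function. Every exponent between $0$ and $1/2$ occurs.

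## 1 Introduction

A multi-armed bandit asks an agent to earn reward from actions whose value it must learn by trying them. In *bandits with knapsacks* (BwK), actions also consume resources, and total consumption over $T$ rounds is capped (Badanidiyuru et al., 2018). Elumar et al. (2025) proposed the *anytime* version, BwAK, in which budget accrues at a constant rate and cannot be borrowed. Its definition does not mention a horizon, so one can ask for a single policy that performs well whenever the process is stopped.

Such a policy must hold back some budget to absorb random fluctuations in cost, and this reserve is wasted at the moment of stopping. The basic questions about the model are how large the reserve must be and how much regret it causes. The SUAK algorithm of Elumar et al. keeps a reserve of order $\log t$ and has $O(K\log T)$ regret with $K$ arms. This suggests that BwAK is no harder than BwK. In this paper we answer both questions exactly for contextual problems, where the answers turn out to be polynomial in $T$.

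### 1.1 Limitations of the State-of-the-Art

The analysis of SUAK covers one resource and no contexts. There the optimal solution mixes at most two arms, and the agent can steer its reserve for free by changing their proportions. With a continuous context, steering requires moving a decision threshold away from its optimal position, which loses reward.

Recent work handles continuous requests by using the horizon. Chen et al. (2026) obtain $O(\log^2T)$ regret by building a reserve of order about $\sqrt T$ and spending it just before round $T$. Stopped at round $T/2$, their policy wastes that reserve. For continuous requests and an unknown horizon, Ao et al. (2024) give an $O(\sqrt T)$ bound with a known distribution, along with a heuristic. To our knowledge, neither the optimal horizon-free rate nor its constant has been established.

### 1.2 On the Importance of Contexts and Unknown Horizons

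The applications that motivate BwAK usually have both features. A factory selling from continuous production sees the price and size of a bid before accepting it. A solar-powered satellite sees the importance of a task before spending energy on it. Neither has a known last round.

The following heuristic indicates what to expect. Confining a random walk to a window of width $\ell$ requires a drift of order $1/\ell$. Near a smooth optimum, this drift loses order $1/\ell^2$ per round. The regret is then about $\ell+T/\ell^2$, which is smallest at $\ell\approx T^{1/3}$.

### 1.3 Contributions

1. **A sharp lower bound.** On every regular instance, every horizon-free policy has $\limsup_T R_T/(3T)^{1/3}\ge\mathcal E$, where $R_T$ is the regret (Theorem 4.6). This remains true against the best dynamic policy. A policy with a logarithmic reserve suffers $\Omega(T/\log^2T)$ regret.
2. **BPAK algorithm.** BPAK takes only the budget rates as input and attains $R_T/(3T)^{1/3}\to\mathcal E$, with bandit feedback and any number of resources (Theorem 4.5). Learning therefore does not affect the leading constant.
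3. **A general rate.** Without smoothness, the horizon-free regret is governed by the width of the near-optimal set of dual prices (Theorem 4.9). When the context reveals the mean outcomes, one parameter-free algorithm attains this rate up to logarithms.
4. **Technical novelty.** We prove a minimax formula for $\mathcal E$. One side supplies test functions that bound every policy from below. The other supplies strongly convex barriers whose gradients serve as prices. Applying the lower bound to BPAK itself, at all scales, then identifies the size of its reserve.

Section 2 gives the model and related work, and §3 the algorithms. The guarantees are in §4, examples in §5, and concluding remarks in §6. Remaining proofs are in the Appendix.

## 2 Problem Statement

There are $K$ arms, a null arm $\bot$, and $d$ resources with budget rates $c\in(0,1)^d$. Each round carries a context $z_t$ and, for each arm, a reward in $[0,1]$ and a cost vector in $[0,1]^d$. These data are i.i.d. across rounds. Given the context $z$, arm $i$ has mean reward $\mu_i(z)$ and mean cost $\rho_i(z)$. The null arm has zero reward and cost, and we *skip* a round by pulling it.

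The agent sees $z_t$, pulls an arm, and observes only that arm's reward $r(t)$ and cost $c(t)$. Define the increment and the *slack* by
$$X_t=c-c(t),\qquad L_t=X_1+\dots+X_t .$$
A policy is *feasible* if, almost surely, $L_t\ge0$ coordinatewise for all $t$. A *horizon-free* policy is one feasible policy on $t=1,2,\dots$, evaluated at every $T$.

**Linear Relaxation.** A *rule* is a randomized map from contexts to $[K]\cup\{\bot\}$. Let $r^*$ be the largest mean reward of a rule with mean cost at most $c$. The regret is
$$R_T=Tr^*-\mathbb E\sum_{t\le T}r(t).$$
The *score* of arm $i$ at price $p\in\mathbb R^d$ is $\mu_i(z)-p\cdot\rho_i(z)$. A rule is *greedy* at $p$ if it maximizes the score. The dual function is
$$D(p)=c\cdot p+\mathbb E\max_{i\in[K]\cup\{\bot\}}\{\mu_i(z)-p\cdot\rho_i(z)\}.$$
The null arm is strictly feasible, so $r^*=\min_{p\ge0}D(p)$. Fix a minimizer $\lambda$ and let $\psi(s)=D(\lambda+s)-r^*$.

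A rule has *drift* $u=\mathbb EX$ and *loss* $g=r^*-\mathbb E[r+\lambda\cdot X]\ge0$. Let $\operatorname{err}(s)\ge0$ be the mean amount by which its score at price $\lambda+s$ falls short of the maximum. The definitions give
$$g=s\cdot u-\psi(s)+\operatorname{err}(s)\qquad\text{for all }s\in\mathbb R^d. \tag{1}$$
Conditionally on the past, a policy uses some rule in round $t$. Let $g_t$ be its loss and let $G_T=\sum_{t\le T}\mathbb Eg_t$. Then
$$R_T=G_T+\lambda\cdot\mathbb EL_T, \tag{2}$$
and both terms are nonnegative.

Throughout, $C$ and $\kappa$ are positive constants that may depend on the instance and change between lines. We write $c_{\min}=\min_jc_j$.

### 2.1 Related Works

**Bandits with knapsacks:** Under a total budget, logarithmic regret is known for finitely many arms (Flajolet and Jaillet, 2015), and $\widetilde O(\sqrt T)$ regret for linear contexts (Agrawal and Devanur, 2016). When continuous requests are observed before acting, nondegenerate instances have regret of essentially logarithmic order (Li and Ye, 2022; Bray, 2025). Besbes et al. (2025) find a spectrum of rates for irregular distributions with a known horizon. Balseiro et al. (2022) study an unknown horizon with a fixed total budget, where the spending rate itself is unknown.

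**Anytime and replenished budgets:** Kumar and Kleinberg (2022), Ao et al. (2024) and Chen et al. (2026) obtain polylogarithmic regret using reserves tuned to $T$. Table 1 compares the closest results. Their models and benchmarks differ in details.

| Work | Model | Uses $T$ | Regret |
|---|---|---|---|
| **This paper** | Continuous contexts, bandit feedback, $d$ resources | No | $(\mathcal E+o(1))(3T)^{1/3}$, optimal |
| Elumar et al. (2025) | No contexts, bandit feedback, one resource | No | $O(\log T)$ |
| Kumar and Kleinberg (2022) | No contexts, bandit feedback, $d$ resources | Yes | $O(\log T)$ |
| Ao et al. (2024) | Observed requests, known general law, one resource | No | $O(\sqrt T)$ |
| Chen et al. (2026) | Observed continuous requests, $d$ resources | Yes | $O(\log^2T)$ |

*Table 1: Regret under anytime budget constraints.*

**Queueing tradeoffs:** The balance in §1.2 has well-known steady-state precedents. These include the square-root power–delay tradeoff (Berry and Gallager, 2002; Neely, 2007) and the distinction between polyhedral and smooth duals (Huang and Neely, 2011). Closest is the $n^{1/3}$ revenue loss that Kim and Randhawa (2018) find for a single priced queue of size $n$ with known parameters. Our contribution is the exact regret curve over all horizons, with coupled resources and an unknown model.

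**State-constrained control:** The eigenvalue $\mathcal E$ is an analogue, on an orthant, of the ergodic constant of Lasry and Lions (1989). We use gradient estimates in their style and the convex-envelope argument of Alvarez et al. (1997). In one dimension, the associated optimally controlled diffusion is that of Ferrari and Spohn (2005).

## 3 Algorithms for Contextual BwAK

Both algorithms below pull a non-null arm only when every coordinate of the slack is at least $1$. They are therefore feasible on every instance.

### 3.1 The Dual Descent Approach

Suppose first that the functions $\mu_i,\rho_i$ are known and only the context law is not. This is the case when a bid displays its price and size. Algorithm 1 is dual gradient descent (see Balseiro et al., 2020), with a step size tuned by a doubling guess $B$ of the reserve.

> **Algorithm 1: Self-Tuned Dual Descent**
>
> For $B=2,4,8,\dots$, run a stage. Set $p_1=0$ and $Y_0=0$, and repeat for $n=1,2,\dots$:
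> 1. Skip rounds until every coordinate of the slack is at least $1$.
> 2. Play one round greedily at $p_n$, and call its increment $X_n$.
> 3. Set $Y_n=Y_{n-1}+X_n$ and $p_{n+1}=p_n-\gamma_nX_n$, where $\gamma_n=B/(B^2+n)$.
> 4. End the stage if $|Y_n|>B\log^2(B+n)$.

This algorithm adapts to the right exponent (§4.3), but its guarantee loses logarithmic factors. To reach the optimal constant, we let the price depend nonlinearly on the slack.

### 3.2 The BPAK Algorithm

For a set $J$ of resources, let $Q=(0,\infty)^J$, and regard $\mathbb R^J$ as a subspace of $\mathbb R^d$. Given a price vector $\lambda$, a curvature matrix $H$ and a covariance matrix $\Sigma$, define
$$\mathcal B[v](x)=\lambda\cdot x+\tfrac12\operatorname{tr}(\Sigma\nabla^2v(x))-\tfrac12\nabla v(x)^{\top}H\nabla v(x). \tag{3}$$
Let $V_0(x)=\sum_{j\in J}(x_j^{-1}+x_j^2)$ on $Q$, with $V_0=\infty$ elsewhere. Let $C_b^3$ be the space of functions on $\mathbb R^J$ with bounded continuous derivatives of orders $0$ to $3$. A *barrier* is a member of one of the classes
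$$\mathcal V_M=\{V_0+f:\ \|f\|_{C_b^3}\le M,\ \nabla^2(V_0+f)\succeq I/M\text{ on }Q\},\qquad M\ge1.$$

BPAK works in epochs. An epoch that starts after round $t$ uses the following estimates.

- The mean estimates $\hat\mu_i,\hat\rho_i$ come from ridge regression, with regularizer $1$, on all past pulls of arm $i$. Known means are used as they are.
- The empirical dual $\hat D$ is $D$ with these means and the empirical law of $z_1,\dots,z_t$.
- Take a minimizer of $\hat D$ over $p\ge0$. Let $\hat J$ be the set of its coordinates exceeding $1/\log t$, and obtain $\hat\lambda$ by zeroing the others.
- With $h=t^{-1/4}$ and $j,l\in\hat J$,
$$\hat H_{jl}=h^{-2}\big[\hat D(\hat\lambda+he_j+he_l)-\hat D(\hat\lambda+he_j)-\hat D(\hat\lambda+he_l)+\hat D(\hat\lambda)\big].$$
- The matrix $\hat\Sigma$ is the average of $X_{\hat J}X_{\hat J}^\top$ over the priced rounds of the previous epoch, or zero if there were none.

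Let $\hat{\mathcal B}$ be the operator (3) with these estimates.

> **Algorithm 2: BPAK**
>
> Draw $\xi$ uniformly from $[0,1]$ and let $t_k=\lceil\exp\sqrt{k+\xi}\,\rceil$. Set $Z=0\in\mathbb R^d$ and skip the first $t_1$ rounds. Epoch $k$ consists of rounds $t_k+1,\dots,t_{k+1}$, and ends there whichever step it has reached. In epoch $k$, write
> $$t=t_k,\qquad \ell=(3t)^{1/3},\qquad \Lambda=\log^4t,\qquad x=(L-Z)_{\hat J}/\ell,$$
> where $L$ is the current slack.
> 1. **Estimate.** Compute the estimates above.
> 2. **Choose a barrier.** Pick $V\in\mathcal V_{\log t}$ that minimizes $\sup_{\{V_0\le\Lambda\}}\hat{\mathcal B}[V]$ to within $1/t$.
> 3. **Explore.** Pull each arm $\lceil t^{1/4}\rceil$ times, skipping $\lceil2/c_{\min}\rceil$ rounds before each pull.
> 4. **Reset if needed.** If $V_0(x)>\Lambda/2$, skip $\lceil\ell/c_{\min}\rceil$ rounds and then set $Z=L-\ell\mathbf 1$.
> 5. **Control.** In each remaining round, make a *safety skip* if $\min_jL_j<1$. Otherwise the round is *priced*: pull an arm of highest estimated score, using the price $\hat\lambda-\nabla V(x)/\ell$ if $V_0(x)\le\Lambda$ and the price $\hat\lambda$ if not.

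Ties are broken in a fixed order, and the price is $0$ if $\hat J$ is empty. The vector $Z\ge0$ is slack that has been written off after a rare failure. The offset $\xi$ makes it unlikely that any given horizon falls just after a change of barrier. Step 2 reduces to a finite search, because $\mathcal V_{\log t}$ is precompact in $C^2(\{V_0\le\Lambda\})$. We make no claim about its running time.

## 4 Analysis

### 4.1 Sharp Regret Bound for BPAK

Let $i^*(z)$ be a greedy arm at $\lambda$, and let $X^*$ be the increment under $i^*$. Let $\Delta(z)$ be the difference between the two largest scores at $\lambda$. From now on, $J=\{j:\lambda_j>0\}$.

**Assumption 1 (Regular instance).** The set $J$ is nonempty, and:

(a) $\Pr(\Delta(z)\le y)\le Cy$ for all $y>0$.

(b) For some $H\succ0$ and $\alpha>0$, $\psi(s)=\frac12s^\top Hs+O(|s|^{2+\alpha})$ as $s\to0$ in $\mathbb R^J$.

(c) $\Sigma:=\mathbb E[X_J^*X_J^{*\top}]\succ0$, and $\mathbb EX_j^*>0$ for $j\notin J$.

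These are margin, curvature and nondegeneracy conditions of the kind used to prove logarithmic regret under a total budget. By (a) and Markov's inequality, every rule satisfies
$$\Pr(\text{the rule does not pull }i^*(z))\le Cy+g/y\qquad\text{for all }y>0. \tag{4}$$

**Assumption 2 (Learnable means).** Either the functions $\mu_i,\rho_i$ are known, or they are unknown linear functions of a context $z\in\mathbb R^m$ with $|z|\le1$. In the linear case, each non-null arm $i$ is one of two types:

- *active*: $\mathbb E[zz^\top\mathbb 1\{i^*(z)=i\}]\succ0$;
- *idle*: its score at $\lambda$ is almost surely at least a fixed positive amount below the maximum.

This dichotomy is standard for linear contextual bandits (Goldenshluger and Zeevi, 2013; Bastani and Bayati, 2020). BPAK is not told the types. With known means, we call all arms active.

**Definition 4.1 (Reserve constant).** With $\lambda,H,\Sigma$ as in Assumption 1,
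$$\mathcal E:=\sup_{f\in C_b^3}\ \inf_{x\in Q}\mathcal B[f](x).$$

**Lemma 4.1 (Minimax formula).** *We have $0<\mathcal E<\infty$ and*
$$\mathcal E=\inf_{\text{barriers }V}\ \sup_{x\in Q}\mathcal B[V](x).$$
*If $H$ and $\Sigma$ are diagonal, and in particular if $|J|=1$, then*
$$\mathcal E=a_1\sum_{j\in J}\Big(\frac{\lambda_j^2\Sigma_{jj}^2}{2H_{jj}}\Big)^{1/3},$$
*where $-a_1=-2.3381\ldots$ is the first zero of the Airy function $\mathrm{Ai}$.*

See Appendix A.1 for the proof. The next lemma connects $\mathcal B$ to the bandit problem.

**Lemma 4.2 (One-round inequality).** *Under Assumption 1, fix $f\in C_b^3$. As $\ell\to\infty$, uniformly over all rules and all $y\in\mathbb R_+^J$,*
$$\Big(1+\frac C\ell\Big)g+\mathbb Ef\Big(\frac{y+X_J}{\ell}\Big)-f\Big(\frac y\ell\Big)+\frac{\lambda\cdot y}{\ell^3}\ \ge\ \frac{\inf_Q\mathcal B[f]-o(1)}{\ell^2},$$
*where $C$ may depend on $f$.*

*Proof.* Evaluate the derivatives of $f$ at $y/\ell$. By Taylor's theorem, the expected change of $f$ is
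$$\ell^{-1}\nabla f\cdot u+\tfrac12\ell^{-2}\operatorname{tr}(\mathbb E[X_JX_J^\top]\nabla^2f)+O(\ell^{-3}).$$
Applying (1) with $s=-\nabla f/\ell$ gives
$$g+\ell^{-1}\nabla f\cdot u\ge-\psi(s)=-\tfrac12\ell^{-2}\nabla f^\top H\nabla f-O(\ell^{-2-\alpha}).$$
By (4) at level $1/\ell$, we have $\|\mathbb E[X_JX_J^\top]-\Sigma\|\le C(1/\ell+\ell g)$. Combining the three estimates proves the claim. ∎

In the next two lemmas, $t=t_k$ is the start of an epoch. A quantity is *small* if it is $O(t^{-a})$ for some $a>0$. Multiplication by powers of $\log t$ preserves smallness. An event has *overwhelming probability* if it fails with probability $O(t^{-A})$ for every $A$. All bounds hold conditionally on $\xi$ and uniformly in it.

**Definition 4.2 (Good epoch).** An epoch is *good* if:

- $\hat J=J$ and $|\hat\lambda-\lambda|\le Ct^{-2/5}$;
- $\hat H-H$ and $\hat\Sigma-\Sigma$ are small;
- uniformly in $z$, the mean estimates have error at most $t^{-2/5}$ for active arms and $t^{-1/9}$ for idle arms.

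**Lemma 4.3 (Estimation).** *Under Assumptions 1 and 2, and for suitable constants in Definition 4.2, each epoch is good with overwhelming probability.*

**Lemma 4.4 (Reserve and steering loss).** *Under Assumptions 1 and 2, condition on the history at the start of Step 5 of a good epoch. Let $x_n$ be the value of $x$ after $n$ rounds of that step. The following hold uniformly in the history as $t\to\infty$.*

*(i) With overwhelming probability, no safety skip occurs, $V_0(x_n)\le\Lambda$ throughout, and $V_0(x)\le\Lambda/4$ at the end of the epoch.*

*(ii) Uniformly over $n\ge t^{0.7}$ within the epoch, $\lambda\cdot\mathbb Ex_n=\frac23\mathcal E+o(1)$, and the first $n$ rounds have total expected loss $(\frac13\mathcal E+o(1))\,n/\ell^2$.*

These are proved in Appendices A.2 and A.3.

**Theorem 4.5 (Regret of BPAK).** *Under Assumptions 1 and 2, BPAK satisfies*
$$R_T=(\mathcal E+o(1))(3T)^{1/3}.$$
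*Asymptotically, the unspent budget $\lambda\cdot\mathbb EL_T$ accounts for two thirds of this regret, and $G_T$ for one third.*

*Proof.* We evaluate the two terms of (2). There are $O(\log^2T)$ epochs up to round $T$, and $t_{k+1}-t_k\sim t_k/(2\log t_k)$.

We first dispose of failures. Suppose that $k$ is large, epochs $k-1$ and $k$ are good, and the event of Lemma 4.4(i) holds in epoch $k-1$. At the end of that epoch, $V_0(x)\le\Lambda/4$, and in particular $x_j\ge1/\Lambda$ for all $j\in J$. The change of $\ell$ and the $O(t^{1/4})$ rounds of Step 3 multiply each $x_j$ by $1+o(1)$. Hence epoch $k$ has no reset. It follows that resets and epochs that are not good have probability $O(t_k^{-A})$ for every $A$. They contribute $O(1)$ to $G_T$. A reset in epoch $k$ sets $|Z|\le Ct_k$, so also $\mathbb E|Z|=O(1)$ at all times.

Step 3 contributes $O(T^{1/4}\log^2T)$ to $G_T$. If fewer than $t^{0.7}$ rounds of Step 5 have elapsed in the last epoch, their loss is $O(T^{1/30})$, by Lemma 4.4(ii) with $n=\lceil t^{0.7}\rceil$. Summing Lemma 4.4(ii) over the remaining control rounds gives
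$$G_T=\Big(\frac{\mathcal E}3+o(1)\Big)\int_0^T(3t)^{-2/3}\,dt=\Big(\frac{\mathcal E}3+o(1)\Big)(3T)^{1/3}.$$

Over the choice of $\xi$, some $t_k$ lies in $[T-2T^{0.7},T]$ with probability $O(T^{-0.3}\log T)$. For such $\xi$, Lemma 4.4(i) gives $\lambda\cdot\mathbb E[L_T\mid\xi]=O(T^{1/3}\log^4T)$. For every other $\xi$, Lemma 4.4(ii) applies at round $T$. Since $L_J=Z_J+\ell x$ and $\ell\sim(3T)^{1/3}$,
$$\lambda\cdot\mathbb EL_T=\Big(\frac{2\mathcal E}3+o(1)\Big)(3T)^{1/3}.\qquad∎$$

### 4.2 Instance-Dependent Lower Bound

The lower bound needs no consistency requirement across instances. The policy may be designed for the instance at hand.

**Theorem 4.6 (Lower bound).** *Under Assumption 1, every feasible policy satisfies the following.*

*(a) $\limsup_{T\to\infty}R_T/(3T)^{1/3}\ge\mathcal E$.*

*(b) As $n\to\infty$, uniformly in $T$, $\max_{T\le t\le T+n}R_t\ge(\mathcal E/2-o(1))\,n^{1/3}$.*

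*(c) If $\max_{t\le T}\lambda\cdot\mathbb EL_t\le b_T$, where $1\le b_T=o(\sqrt T)$, then $R_T=\Omega(T/b_T^2)$.*

*Proof.* Fix $e\in(0,\mathcal E)$ and $f\in C_b^3$ with $\inf_Q\mathcal B[f]>e$. Apply Lemma 4.2 in rounds $T+1,\dots,T+n$, with $y$ the current slack on $J$. Summing and using (2), we get for all sufficiently large $\ell$
$$\Big(1+\frac C\ell\Big)(G_{T+n}-G_T)+\frac1{\ell^3}\sum_{t=T}^{T+n-1}(R_t-G_t)\ \ge\ \frac{ne}{\ell^2}-2\|f\|_\infty. \tag{5}$$

(a) Let $\bar R=\limsup R_T/(3T)^{1/3}$, which we may assume finite, and let $\bar G=\limsup G_T/(3T)^{1/3}\le\bar R$. Take $\ell=(3T)^{1/3}$ and $n=\lfloor\delta T\rfloor$. Divide (5) by $\ell$, use $G_t\ge G_T$, and let $T\to\infty$ along a sequence attaining $\bar G$. This gives
$$\bar G\big((1+\delta)^{1/3}-1\big)+\frac\delta3\big(\bar R(1+\delta)^{1/3}-\bar G\big)\ge\frac\delta3e .$$
Since $(1+\delta)^{1/3}-1\le\delta/3$, we obtain $\bar R(1+\delta)^{1/3}\ge e$. Let $\delta\downarrow0$ and $e\uparrow\mathcal E$.

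(b) Take $\ell=n^{1/3}$. The left side of (5) is at most $(2+o(1))\max_{T\le t\le T+n}R_t$. Let $e\uparrow\mathcal E$.

(c) Apply (5) to rounds $1,\dots,T$ with $\ell=Ab_T$, for a large constant $A$. Then $2G_T\ge T(e-1/A)/\ell^2-2\|f\|_\infty$. ∎

Part (b) shows that knowing the horizon to within $n$ rounds still costs order $n^{1/3}$. Part (c) shows that a logarithmic reserve forces regret $\Omega(T/\log^2T)$.

These bounds are not caused by looseness of the linear relaxation. Let $REF(T)$ be the optimal expected reward among feasible policies that know both the instance and $T$.

**Lemma 4.7 (Known horizon).** *Under Assumption 1, $0\le Tr^*-REF(T)=O(\log^2T)$.*

The proof, in Appendix A.4, adapts the accumulate-then-convert idea of Chen et al. (2026) to our model.

**Corollary 4.8 (Exact price of an unknown horizon).** *Under Assumptions 1 and 2,*
$$\min_{\text{horizon-free policies}}\ \limsup_{T\to\infty}\ \frac{REF(T)-\mathbb E\sum_{t\le T}r(t)}{T^{1/3}}=3^{1/3}\mathcal E,$$
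*and BPAK attains the minimum on all such instances simultaneously.*

**Remark 1 (Role of the upper limit).** In Theorem 4.6(a), $\limsup$ cannot be replaced by $\liminf$. Running the policy of Lemma 4.7 on rapidly growing blocks gives $O(\log^2T)$ regret at the ends of the blocks.

### 4.3 Regret Beyond Regular Instances

We now drop Assumption 1. Suppose instead that every minimizer of $D$ over $p\ge0$ has all coordinates positive. By convexity, these are then exactly the minimizers over $\mathbb R^d$. They form a compact set because $D(p)\ge c\cdot p$. Hence $\psi\ge0$, and
$$w(\eta):=\max\{|s|:\psi(s)\le\eta\}$$
is finite for every $\eta>0$. The function $w$ is nondecreasing and $w(\eta)/\eta$ is nonincreasing, so both are continuous. Define
$$\Gamma(T):=\min_{\eta>0}\ \max\Big\{T\eta,\ \frac{w(\eta)}\eta\Big\}.$$
We say that the *noise is nondegenerate* if there is $\sigma>0$ such that $\mathbb E(v\cdot X)^2+g\ge\sigma^2$ for every rule and every unit vector $v$. This excludes optimal rules that spend exactly the budget in some direction.

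**Theorem 4.9 (General rate).** *Suppose that all optimal dual prices are positive.*

*(a) With known mean functions and an unknown context law, Algorithm 1 has $R_T=O(\Gamma(T)\log^5T)$.*

*(b) If the noise is nondegenerate, every feasible policy has $\max_{t\le T}R_t\ge\kappa\,\Gamma(T)-C$.*

See Appendix A.5 for the proof. If $\psi(s)\asymp|s|^q$ near $0$, then $\Gamma(T)\asymp T^{(q-1)/(2q-1)}$. If the dual minimizer is not unique, then $\Gamma(T)\asymp\sqrt T$. The instances of Elumar et al. with a positive dual price have $q=1$, because their positive cost gap makes $D$ piecewise linear with nonzero slopes. They lie at the end of this range where $\Gamma$ is bounded.

## 5 Examples

Consider a factory that produces $c$ units per round. In each round a buyer offers a value $v\in[0,1]$ for one unit, and the factory accepts or declines.

**Uniform values.** Here $D(p)=cp+(1-p)^2/2$ on $[0,1]$, so $\lambda=1-c$, $H=1$ and $\Sigma=c(1-c)$. The optimal horizon-free regret is asymptotically
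$$a_1\Big(\frac{3c^2(1-c)^4}{2}\Big)^{1/3}T^{1/3},$$
which is about $0.669\,T^{1/3}$ at $c=1/2$. BPAK attains the same constant when the reward is Bernoulli with mean $v$, is seen only upon acceptance, and has to be learned as a linear function of the context $(1,v)/\sqrt2$.

**Other exponents.** Let $c=1/2$, and let $v$ have density proportional to $|v-\frac12|^{q-2}$ with $q>1$. The second derivative of $D$ is this density, so $\psi(s)\asymp|s|^q$. Theorem 4.9 gives the rate $T^{(q-1)/(2q-1)}$ up to logarithms, which covers every exponent in $(0,\frac12)$. If $v$ is uniform on $\{\frac14,\frac34\}$, every price in $[\frac14,\frac34]$ is optimal and the exponent is $\frac12$.

## 6 Concluding Remarks

On regular contextual instances, an anytime budget with no known end costs order $T^{1/3}$. We found the exact constant for any number of resources and showed that it is attainable with bandit feedback. A reserve worth $\frac23\mathcal E(3t)^{1/3}$ achieves it.

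Three questions remain open. We do not have an efficient implementation of BPAK's barrier search. Theorem 4.9(a) assumes known mean functions, and on irregular instances the cost of learning them may dominate. Finally, we do not know which logarithmic factors in that theorem are necessary.

## Appendix

### A.1 Proof of Lemma 4.1

Write $\mathcal Lv=\frac12\operatorname{tr}(\Sigma\nabla^2v)$ and $\mathcal N[v]=\mathcal Lv-\frac12\nabla v^\top H\nabla v$, so that $\mathcal B[v]=\lambda\cdot x+\mathcal N[v]$. We use one standard existence result.

*Periodic cell problem (Gomes, 2002).* Let $A\succ0$, and let $U$ be smooth and $N\mathbb Z^J$-periodic. Then there are a constant $e$ and a smooth $N\mathbb Z^J$-periodic function $v$ with $\frac12\operatorname{tr}\nabla^2v-\frac12\nabla v^\top A\nabla v+U=e$.

After a linear change of variables, this solves $\mathcal N[v]+U=e$ for smooth $U$ with period lattice $N\Sigma^{1/2}\mathbb Z^J$.

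**Comparison.** At a local minimum of $v-v'$, the gradients agree and the Hessians are ordered, so $\mathcal B[v]\ge\mathcal B[v']$. For a barrier $V$ and $f\in C_b^3$, the difference $V-f$ has a minimum in $Q$. Hence $\mathcal E\le\sup_Q\mathcal B[V]$.

The function $V_0$ is a barrier, and
$$\mathcal B[V_0]\le C\sum_j(1+x_j+x_j^{-3})-\kappa\sum_j(2x_j-x_j^{-2})^2 .$$
This tends to $-\infty$ as $x$ leaves compact subsets of $Q$. In particular, $\mathcal E<\infty$.

For positivity, let $\phi$ be smooth, compactly supported and equal to $|x|^2$ on the unit ball. On $Q$, the function $\mathcal B[\epsilon\phi]$ is at least $\epsilon\operatorname{tr}\Sigma-O(\epsilon^2)$ inside the ball, and at least $\min_{j\in J}\lambda_j-O(\epsilon)$ outside it. Thus $\mathcal E>0$.

As with $V_0$, the operator $\mathcal B$ applied to $\sum_j[(x_j-1)^{-1}+(2-x_j)^{-1}]$ is bounded above on $(1,2)^J$, say by $E_0$. By comparison, $\mathcal B[v]=e$ on $[1,2]^J$ implies $e\le E_0$.

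**Gradient estimate.** Suppose that $v$ is smooth and $\mathcal N[v]+U=e\ge0$ on a ball with center $x$ and radius $r$. We claim that
$$|\nabla v(x)|^2\le C\big(r^{-2}+\sup|U|+\sup|\nabla U|^{2/3}\big). \tag{6}$$
Let $P=|\nabla v|^2$. The equation gives $\mathcal Lv+U\ge\kappa P$. Differentiating the equation gives
$$\mathcal LP-(H\nabla v)\cdot\nabla P+2\nabla U\cdot\nabla v=\operatorname{tr}(\nabla^2v\,\Sigma\,\nabla^2v)\ge\kappa(\mathcal Lv)^2\ge\kappa P^2-CU^2 .$$
Let $\chi(y)=1-|y-x|^2/r^2$. At a positive maximum of $S=\chi^2P$ on the ball, we have $|\nabla P|\le CP/(r\chi)$ and $\mathcal LP\le CP/(r\chi)^2$. Multiplying the last display by $\chi^4$ yields
$$S^2\le C\big(S/r^2+S^{3/2}/r+|\nabla U|S^{1/2}+U^2\big),$$
which implies (6).

**A solution on a large cube.** Choose closed cubes $Q_0\subset Q_1\subset Q_2\subset Q_3\subset Q$, each in the interior of the next. Take $Q_0\supset[1,2]^J$ so large that $\mathcal B[V_0]\le0$ outside it.

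Choose a smooth $U_0\ge\lambda\cdot x$ on a neighborhood of $Q_2$, equal to $\lambda\cdot x$ on $Q_0$ and larger than $E_0$ outside $Q_1$. By (6), there is $C_1$ such that every solution of $\mathcal N[v]+U_0=e\ge0$ on $Q_2$ has oscillation at most $C_1$ on $Q_1$.

Take a period lattice large enough that the translates of $Q_3$ are disjoint. Let $\varphi$ be smooth and periodic, zero near $Q_2$, and larger than $V_0+C_1$ on $\partial Q_3$. Extend $U_0|_{Q_2}$ to a smooth periodic $U\ge0$ such that
$$U\ge\lambda\cdot x\ \text{ on }Q_3,\qquad U+\mathcal N[\varphi]>E_0\ \text{ outside the translates of }Q_1 .$$
This only requires making $U$ large away from $Q_2$.

Let $(e,v)$ solve the cell problem for $U$. Then $\mathcal B[v]=e$ on $Q_0$ and $\mathcal B[v]\le e$ on $Q_3$. In particular $e\le E_0$. Evaluating the equation at a minimum of $v$ shows $e\ge0$.

Normalize $v$ so that $\min(v-\varphi)=0$. At a minimizer, $\mathcal N[\varphi]+U\le e\le E_0$, so some minimizer lies in $Q_1$. Consequently $v\le C_1<V_0+C_1$ on $Q_1$, while $v\ge\varphi>V_0+C_1$ on $\partial Q_3$. Define
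$$W=\min\{v,V_0+C_1\}\ \text{ on }Q_3,\qquad W=V_0+C_1\ \text{ elsewhere}.$$
This function is continuous on $Q$. At every point it is touched locally from above by one of $v$ and $V_0+C_1$, and that function satisfies $\mathcal B\le e$ at the point.

**Convexification.** Let $\bar W$ be the convex envelope of $W$. As $y$ leaves compact subsets of $Q$, the tangent plane of $V_0+C_1$ at $y$ tends to $-\infty$ uniformly on $Q_3$. So for $y$ outside some cube $Q_4$ with $Q_3\subset Q_4\subset Q$, this plane supports $W$ and touches it only at $y$. Hence $\bar W=V_0+C_1$ outside $Q_4$.

Since $W$ is superlinear and blows up at $\partial Q$, each $x\in Q$ is a finite convex combination $\sum\theta_ix_i$ with $\bar W(x)=\sum\theta_iW(x_i)$. A supporting plane of $\bar W$ at $x$ touches $W$ at every $x_i$. It follows that all $x_i$ lie in $Q_4$ when $x$ does. It also follows that the smooth functions $W_i$ touching $W$ from above at the $x_i$ have a common gradient at those points.

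The function $y\mapsto\sum\theta_iW_i(x_i+y-x)$ touches $\bar W$ from above at $x$, with Hessian bounded locally uniformly in $x$. Thus $\bar W$ is both convex and locally semiconcave, and so is locally $C^{1,1}$. Since $\lambda\cdot x$ is linear, at every point of twice differentiability
$$\mathcal B[\bar W](x)\le\sum\theta_i\,\mathcal B[W_i](x_i)\le e .$$

The function $f=\bar W-V_0-C_1$ is $C^{1,1}$ with compact support in $Q$. For $\tau\in(0,1)$, the function $V_0+(1-\tau)f$ has Hessian $\succeq2\tau I$ and satisfies $\mathcal B\le e+O(\tau)$ almost everywhere. Now mollify $f$. Both inequalities are affine in $\nabla^2f$ with constant coefficients, and all their other terms are uniformly continuous near the support of $f$. So a fine enough mollification preserves them up to an error $\tau$. The result is a barrier, and letting $\tau\downarrow0$ gives
$$\inf_{\text{barriers }V}\sup_Q\mathcal B[V]\le e. \tag{7}$$

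**Comparing $e$ with $\mathcal E$.** Fix $\delta\in(0,1)$ and write $\langle x\rangle=(1+|x|^2)^{1/2}$. For every $\eta\in(0,1)$ there is a smooth compactly supported $\zeta$ with values in $[0,1]$ such that
$$\zeta=1\text{ on }\{x\in Q:\lambda\cdot x\le E_0\},\qquad|\nabla\zeta|\le\eta/\langle x\rangle,\qquad\|\nabla^2\zeta\|\le\eta/\langle x\rangle^2 .$$
A slowly varying function of $\log\langle x\rangle$ will do. Run the construction above with $Q_0\supset[\delta/2,b]^J$, where $b$ exceeds the support radius of $\zeta$ by at least $1$.

Subtract $v(\delta\mathbf 1)$ from $v$. On $[\delta,\infty)^J\cap\operatorname{supp}\zeta$, estimate (6) gives $|\nabla v|\le C_\delta\langle x\rangle^{1/2}$ and $|v|\le C_\delta\langle x\rangle^{3/2}$, with $C_\delta$ independent of $\eta$. Let $\theta=1-\delta$. Since $(\theta\zeta)^2\le\theta\zeta$, the product rule gives $\mathcal N[\theta\zeta v]\ge\theta\zeta\,\mathcal N[v]-C_\delta\eta\langle x\rangle$. Therefore, on $[\delta,\infty)^J$,
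$$\mathcal B[\theta\zeta v]\ge\theta\big(\zeta e+(1-\zeta)\lambda\cdot x\big)+\delta\,\lambda\cdot x-C_\delta\eta\langle x\rangle\ge\theta e,$$
provided $\eta$ was chosen small enough in terms of $\delta$.

Translating $\theta\zeta v$ by $\delta\mathbf 1$ gives a test function in $C_b^3$, and shows $\mathcal E\ge(1-\delta)e-\delta\|\lambda\|_1$. Combining this with (7) and letting $\delta\downarrow0$ proves the minimax formula.

**The diagonal case.** Let $\beta_j=(2H_{jj}\lambda_j/\Sigma_{jj}^2)^{1/3}$ and
$$v_A(x)=-\sum_j\frac{\Sigma_{jj}}{H_{jj}}\log\mathrm{Ai}(\beta_jx_j-a_1).$$
The equation $\mathrm{Ai}''(y)=y\,\mathrm{Ai}(y)$ gives $\mathcal B[v_A]=e_A:=a_1\sum_j\lambda_j/\beta_j$ on $Q$. Each summand of $v_A$ grows like $\log(1/x_j)$ at $0$ and like $x_j^{3/2}$ at infinity. So $v_A-f$ and $V-v_A$ have minima in $Q$, for every $f\in C_b^3$ and every barrier $V$. Comparison gives $\inf_Q\mathcal B[f]\le e_A\le\sup_Q\mathcal B[V]$. By the minimax formula, $\mathcal E=e_A$. ∎

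### A.2 Proof of Lemma 4.3

All probabilistic claims in this proof hold with overwhelming probability.

**Coarse means.** Let $A_i=I+\sum zz^\top$, summed over past pulls of arm $i$. By Abbasi-Yadkori et al. (2011, Theorem 2), with probability $1-\delta$ the ridge estimate of a coefficient vector $\vartheta$ satisfies, at all times,
$$\|\hat\vartheta-\vartheta\|_{A_i}\le C\sqrt{m\log((1+t)/\delta)}+|\vartheta| .$$
Take $\delta=\exp(-\log^2t)$. The mean estimates of arm $i$ then have error at most
$$C\log t\,/\sqrt{\lambda_{\min}(A_i)}, \tag{8}$$
where $\lambda_{\min}$ denotes the smallest eigenvalue.

Since $\mathbb EX_J^*=0$, some non-null arm is active, so $\mathbb Ezz^\top\succ0$. Step 3 of the previous epoch therefore ensures $A_i\succeq\kappa t^{1/4}I$. All arms thus have error at most $t^{-1/9}$. With known means, the error is zero.

**The empirical dual.** Suppose also that the active arms have error at most $\varepsilon\in[t^{-2/5},t^{-1/9}]$. We claim that, for all $s$ in a fixed neighborhood of $0$ in $\mathbb R^d$,
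$$|\hat D(\lambda+s)-\hat D(\lambda)-\psi(s)|\le C\varepsilon(|s|+\varepsilon). \tag{9}$$
On a small enough neighborhood, idle arms maximize neither the true nor the estimated score. For each context, compare the changes in the true and the estimated maximal score between $\lambda$ and $\lambda+s$.

If $\Delta(z)>C(|s|+\varepsilon)$, all four maxima are attained at $i^*(z)$, and the two changes differ by $O(\varepsilon|s|)$. Otherwise they differ by $O(\varepsilon)$. By Assumption 1(a) and the Dvoretzky–Kiefer–Wolfowitz inequality, the second case covers a fraction $O(|s|+\varepsilon)$ of the sample.

The true change is bounded by $C|s|$ and is Lipschitz in $s$. Hoeffding's inequality on a grid of mesh $1/t$ bounds its sampling error by $C(|s|t^{-2/5}+1/t)$. This proves (9).

Now let $s$ be near $0$ with $\lambda+s\ge0$. Write $s=s_J+s'$, where $s'\ge0$ is supported outside $J$. If $u$ is the drift of a greedy rule at $\lambda+s_J$, then $\psi(s)\ge\psi(s_J)+s'\cdot u$. By Assumption 1(a) and (c), $u_j\ge\kappa$ for $j\notin J$. Hence $\psi(s)\ge\kappa|s|^2$.

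By (9), $\hat D(\lambda+s)>\hat D(\lambda)$ for all such $s$ with $|s|=C'\varepsilon$, if $C'$ is large. By convexity, every minimizer of $\hat D$ over $p\ge0$ is within $C'\varepsilon$ of $\lambda$. For large $t$, this gives
$$\hat J=J,\qquad|\hat\lambda-\lambda|\le C'\varepsilon. \tag{10}$$

**Fine estimates.** Apply (10) to the previous epoch at the coarse error level. Every barrier in $\mathcal V_{\log t}$ has polylogarithmic gradient on $\{V_0\le\Lambda\}$. So every price used in that epoch differs from $\lambda$ by a small amount, whatever the slack was. By Assumption 1(a), each priced round departs from $i^*$ with small conditional probability.

There are never more than $\lceil1/c_{\min}\rceil$ consecutive safety skips, so that epoch has at least $\kappa t/\log t$ priced rounds. Whether a round is priced is decided before its context is seen. Azuma's inequality, applied entrywise, now shows that $\hat\Sigma-\Sigma$ is small. In the linear case it also shows that $A_i\succeq\kappa(t/\log t)I$ for every active arm.

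By (8), the active arms have error at most $t^{-2/5}$, so (9) and (10) hold with $\varepsilon=t^{-2/5}$. Finally, (9) and Assumption 1(b) give $\hat H-H=O(h^\alpha+t^{-2/5}/h)$, which is small. ∎

### A.3 Proof of Lemma 4.4

Let $\Omega=\{V_0\le\Lambda\}$. Within distance $\sqrt d/\ell$ of $\Omega$, the function $V$ and its first three derivatives are bounded by a power of $\log t$, uniformly over $\mathcal V_{\log t}$. Hence $\hat{\mathcal B}[V]-\mathcal B[V]$ is uniformly small on $\Omega$. Every fixed barrier eventually belongs to $\mathcal V_{\log t}$. By Lemma 4.1, the chosen barrier satisfies
$$\sup_\Omega\mathcal B[V]\le\mathcal E+o(1). \tag{11}$$

We analyze the time-homogeneous Markov chain that plays a priced round whenever $x\in\Omega$, and is frozen, with zero loss, after its exit time $\tau$ from $\Omega$. We run it for $2t$ steps and reuse the notation $x_n$. Step 4 guarantees $V_0(x_0)\le\Lambda/2$. We show below that the chain agrees with the algorithm with overwhelming probability.

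**One step.** At $x\in\Omega$, the price is $\lambda+s$ with
$$s=-\nabla V(x)/\ell+O(t^{-2/5})\in\mathbb R^J,\qquad|s|\le\varrho:=C\Lambda^2/\ell .$$
Neither the true nor the estimated greedy arm at this price is idle, and both equal $i^*(z)$ if $\Delta(z)>C\varrho$. So the rule departs from $i^*$ with probability $O(\varrho)$, and $\operatorname{err}(s)\le Ct^{-2/5}\varrho$.

Apply (1) at $s$ and at $s+y$, for $y\in\mathbb R^J$ with $|y|\le\varrho$. This gives
$$y\cdot u\le\psi(s+y)-\psi(s)+\operatorname{err}(s)\le y^\top Hs+C\big(|y|^2+\varrho^{2+\alpha}+t^{-2/5}\varrho\big).$$
Take $y$ in the direction of $u_J-Hs$, with $|y|^2=\varrho^{2+\alpha}+t^{-2/5}\varrho$. Then $|u_J-Hs|\le C|y|$, and $\ell|y|$ is small. Using (1) once more, we obtain, up to small errors,
$$\ell u_J=-H\nabla V,\qquad\ell^2g=\tfrac12\nabla V^\top H\nabla V,\qquad\mathbb EX_JX_J^\top=\Sigma. \tag{12}$$
Let $x_+=x+X_J/\ell$. Taylor's theorem gives, again up to a small error,
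$$\ell^2\big(g+\mathbb EV(x_+)-V(x)\big)+\lambda\cdot x=\mathcal B[V](x). \tag{13}$$

**Confinement.** Fix $\theta>0$ with $\theta\Sigma\preceq H/2$, and let $F=\exp(\theta V)$. By (11), (12) and Taylor's theorem,
$$\ell^2\Big(\frac{\mathbb EF(x_+)}{F(x)}-1\Big)\le\theta\Big(\mathcal E+1-\tfrac14\nabla V^\top H\nabla V\Big).$$
Where $V_0\ge\log^3t$, we have $|\nabla V|\ge\kappa\log^{3/2}t$, so the right side is below $-1$. Hence, on all of $\Omega$,
$$\mathbb EF(x_+)\le(1-\ell^{-2})F(x)+C\ell^{-2}\exp(2\theta\log^3t).$$
Iterating,
$$\mathbb E[F(x_n);\,\tau\ge n]\le(1-\ell^{-2})^n\exp\big(\theta(\Lambda/2+\log t)\big)+C\exp(2\theta\log^3t).$$
Markov's inequality gives $\Pr(\tau=n)\le\exp(-\theta\Lambda/3)$ for large $t$. For $n\ge t^{0.7}$, the first term on the right is at most $1$, so $\Pr(V_0(x_n)>\Lambda/4,\ \tau\ge n)\le\exp(-\theta\Lambda/5)$. Thus, with overwhelming probability, $\tau>2t$ and $V_0(x_n)\le\Lambda/4$ for all $t^{0.7}\le n\le2t$.

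Before $\tau$, we have $L_j\ge\ell x_j\ge\ell/\Lambda\ge1$ for $j\in J$. Each other coordinate starts at $t^{1/4}$ or more, because of Step 3, and has drift at least $\kappa$. By Azuma's inequality, it stays above $1$ with overwhelming probability. So no safety skip occurs, and the chain agrees with the algorithm. This proves (i). The exceptional events affect the expectations below by $O(t^{-A})$ for every $A$.

**Time averages.** For $t^{0.7}\le n\le t$, let $\bar g$ be $\ell^2/n$ times the expected loss of the first $n$ steps, and let $\bar x=n^{-1}\sum_{j<n}\lambda\cdot\mathbb Ex_j$. The ratio $\ell^2/n$ is small, so summing (13) gives
$$\bar g+\bar x\le\mathcal E+o(1).$$
Fix $\beta>0$. Summing Lemma 4.2 at scale $\beta\ell$, with $y=\ell x_j$ and $f$ arbitrarily close to optimal, gives
$$\beta^2\bar g+\bar x/\beta\ge\mathcal E-o(1).$$
For any limit point of $(\bar g,\bar x)$ as $t\to\infty$, the function $\beta\mapsto\beta^2\bar g+\bar x/\beta$ therefore attains its minimum, $\mathcal E$, at $\beta=1$. Its derivative there vanishes, so $\bar x=2\bar g$. This holds along every sequence of histories and values of $n$. Hence, uniformly,
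$$\bar g=\tfrac13\mathcal E+o(1),\qquad\bar x=\tfrac23\mathcal E+o(1). \tag{14}$$

**Individual rounds.** Run two copies $x,x'$ of the chain from points of $\{V_0\le\Lambda/2\}$, using the same contexts and outcomes. While both are in $\Omega$, their increments differ only if one departs from $i^*$, which has small probability.

Let $N=(x-x')^\top H^{-1}(x-x')$. By (12), $\ell^2$ times the expected one-step change of $N$ equals, up to a small error,
$$-2(x-x')\cdot\big(\nabla V(x)-\nabla V(x')\big).$$
By strong convexity, this is at most $-\kappa N/\log t$. Since $\ell^2/t^{0.7}$ is small, $\mathbb EN$ is small after any $n\in[t^{0.7},t]$ steps.

Let $j,n\in[t^{0.7},t]$. We have $V_0(x_j)\le\Lambda/4$ with overwhelming probability, so we may couple copies started at $x_0$ and at $x_j$. This gives $\mathbb Ex_n-\mathbb Ex_{n+j}=o(1)$. Exchanging $j$ and $n$ yields $\mathbb Ex_n-\mathbb Ex_j=o(1)$.

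Average over $j<t$. The terms with $j<t^{0.7}$ are negligible, so (14) gives $\lambda\cdot\mathbb Ex_n=\frac23\mathcal E+o(1)$. Together with the value of $\bar g$ in (14), this proves (ii). ∎

### A.4 Proof of Lemma 4.7

The first inequality follows from (2).

For $u\in\mathbb R^J$ near $0$, the function $\psi(s)-s\cdot u$ has a minimizer over $\mathbb R^J$ with $|s|\le C|u|$. Thus $u$ is a subgradient of $\psi|_{\mathbb R^J}$ at $s$. Subdifferentiation commutes with expectation, so $u$ is the drift on $J$ of a greedy rule at $\lambda+s$ with suitably randomized ties. By (1), this rule has $g\le C|u|^2$. By (4), its drift outside $J$ is at least $\kappa$.

Let $m_0=\lceil\log^2T\rceil$. Skip the first $\lceil(m_0+1)/c_{\min}\rceil$ rounds, and number the remaining rounds $n=1,\dots,N$. For a large constant $A$, set
$$b_n=A\sqrt{\log T}\,\Big(\sqrt{m_0+\min(n,N-n)}-\sqrt{m_0}\Big).$$
In round $n\le N-m_0$, use the rule above with
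$$u_n=(b_n-b_{n-1})\mathbf 1-M_{n-1},\qquad M_n=\sum_{j\le n}\frac{X_{j,J}-u_j}{N-j}.$$
Skip the last $m_0$ rounds. If $u_n$ is ever too large for the rule to be defined, or some slack coordinate is below $1$, abort and skip all remaining rounds. This policy is feasible.

Until an abort, induction gives $\sum_{j\le n}X_{j,J}=b_n\mathbf 1+(N-n)M_n$. By Azuma's inequality, with probability $1-O(1/T)$, for all $n$ up to an abort,
$$(N-n)|M_n|\le A\sqrt{\min(n,N-n)\log T}.$$
On this event, $u_n=o(1)$, and the slack on $J$ is at least $m_0+1-A\sqrt{m_0\log T}\ge1$ for large $T$. The other coordinates start at $m_0+1$ or more and have drift at least $\kappa$, so they stay above $1$ with probability $1-O(1/T)$.

With probability $1-O(1/T)$ there is thus no abort, and the final slack on $J$ is $O(\log^2T)$. The expected loss of the played rounds is at most
$$C\sum_n\mathbb E|u_n|^2\le C\sum_{n\le N-m_0}\Big(\frac{\log T}{m_0+\min(n,N-n)}+\frac1{N-n}\Big)=O(\log^2T).$$
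The skips add $O(\log^2T)$ in expectation, and (2) completes the proof. ∎

### A.5 Proof of Theorem 4.9

Let $\eta=\eta_T$ solve $T\eta=w(\eta)/\eta$. Write $w=w(\eta)$ and $\Gamma=\Gamma(T)=T\eta=w/\eta$. Then $\eta\le\eta_1$ and $w=\Gamma^2/T\le w(\eta_1)$. Since $\psi$ is $\sqrt d$-Lipschitz, $\Gamma\ge1/\sqrt d$. Convexity gives
$$\psi(s)\ge|s|/\Gamma\qquad\text{whenever }|s|\ge w. \tag{15}$$

**(a) Regret in terms of the last stage.** Let $\bar B$ be the parameter of the last stage begun by round $T$. A completed stage lasts at least $B/\sqrt d$ rounds, so $\bar B=O(T)$. Within a stage, $\bar Y:=\max_n|Y_n|=O(B\log^2T)$. The sum of the increments over all played rounds is therefore $O(\bar B\log^2T)$ at all times.

A skip occurs only when some slack coordinate is below $1$, and adds at least $c_{\min}$ to every coordinate. So the number of skips and $|L_T|$ are both $O(\bar B\log^2T)$.

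On a played round, (1) gives $g\le(p_n-\lambda)\cdot u$. Within a stage, summation by parts gives, pathwise,
$$\sum_{j\le n}p_j\cdot X_j=p_{n+1}\cdot Y_n+\frac12\sum_{j\le n}\gamma_j\big(|Y_j|^2-|Y_{j-1}|^2+|X_j|^2\big).$$
The steps $\gamma_j$ decrease, so $|p_{n+1}|\le\gamma_1\bar Y$. The right side is thus at most $\frac32\gamma_1\bar Y^2+\frac d2\sum_j\gamma_j=O(B\log^4T)$. Summing over stages and using (2),
$$R_T\le C\,\mathbb E[\bar B]\log^4T .$$

**A large stage does not end.** Consider the first stage with $B\ge A\Gamma\log T$, for a large constant $A$ and large $T$. It suffices to show that this stage ends within $T$ rounds with probability at most $1/T$, since then $\mathbb E\bar B=O(\Gamma\log T)$.

Let $q_n=(p_n-\lambda)/\gamma_n$, so that
$$q_{n+1}=\Big(1+\frac1{B^2+n}\Big)(q_n-X_n).$$
Set $C_0=2\max\{1,|\lambda|,w(\eta_1)\}$. Then $|q_1|\le C_0B$. If $n\le T$ and $C_0B\le|q_n|\le2C_0B$, then
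$$|p_n-\lambda|\ge\frac{C_0B^2}{B^2+T}\ge\frac{C_0}2\min\Big\{1,\frac{B^2}T\Big\}\ge w .$$
The rule is greedy, so (1) and (15) give $q_n\cdot u/|q_n|\ge1/\Gamma$. The conditional expected change of $|q_n|$ is thus at most $-1/\Gamma+C/B\le-1/(2\Gamma)$.

The increments of $|q_n|$ are bounded by a constant while $|q_n|\le2C_0B$. Hence $\exp(\kappa|q_n|/\Gamma)$ is a supermartingale in the range $[C_0B,2C_0B]$. An excursion above $C_0B$ reaches $2C_0B$ with probability at most $\exp(-\kappa B/\Gamma)\le T^{-2}$. With probability at least $1-1/T$, then, $|q_n|\le2C_0B$ for all $n\le T+1$.

Since $X_n=q_n-q_{n+1}+q_{n+1}/(B^2+n+1)$, on that event
$$|Y_n|\le2C_0B\big(2+\log(1+n)\big)\le B\log^2(B+n).$$
The stage does not end, which proves (a).

**(b) Lower bound.** Choose a unit vector $v$ with $\psi(wv)\le\eta$, and let $\ell=\sigma^2\Gamma/32$. We may assume $\ell\ge\sqrt d$, because otherwise the additive constant covers the claim.

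If $\Pr(|L_t|>\ell)\ge1/2$ for some $t\le T$, then (2) gives $R_t\ge(\ell/2)\min_j\lambda_j$, and we are done. Suppose this never happens.

Let $\phi$ be convex, with $\phi'$ increasing linearly from $-1$ to $0$ on $[-2\ell,2\ell]$ and constant on either side. Set $\Phi(L)=w\,\phi(v\cdot L)$. The vector $s=-\nabla\Phi(L)$ lies on the segment from $0$ to $wv$, so (1) gives $g+\nabla\Phi\cdot u\ge-\eta$.

The second-order remainder of $\Phi$ is always nonnegative. When $|L|\le\ell$, it equals $w(v\cdot X)^2/(8\ell)$. Since $w/(8\ell)=4\eta/\sigma^2$, nondegeneracy of the noise gives
$$\Big(1+\frac{4\eta}{\sigma^2}\Big)g+\mathbb E\Phi(L+X)-\Phi(L)\ge-\eta+4\eta\,\mathbb 1\{|L|\le\ell\}.$$
Summing over $T$ rounds yields
$$\Big(1+\frac{4\eta}{\sigma^2}\Big)G_T+w\,\mathbb E|L_T|\ge T\eta=\Gamma .$$
Both $\eta$ and $w$ are bounded, and $|L_T|\le\lambda\cdot L_T/\min_j\lambda_j$. By (2), $R_T\ge\kappa\Gamma$. ∎
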